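# The Rate of Every Schedule: Matching Bounds for Asynchronous SGD, and Reshuffling without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous SGD with heterogeneous data, a *schedule* specifies whose gradient is applied at each step, how stale it is, and what relative stepsize it receives. For every schedule, we determine up to universal constants the tuned worst-case rate on smooth non-convex problems, over the usual range of stepsizes. The rate is governed by an explicit discrepancy that depends on the schedule alone.

We then use this characterization to derandomize random reshuffling. An explicit, data-independent order of $n$ functions reaches $\mathbb E\|\nabla f\|^2\le\varepsilon$ in $O(\sqrt n\,\varepsilon^{-3/2}+n\,\varepsilon^{-7/6})$ steps, and we prove a matching lower bound over deterministic schedules. The best earlier guarantee for such orders was $O(n\,\varepsilon^{-3/2})$. Finally, we show that unequal worker speeds can replace shuffling. Slowing each worker by a factor of at most two reduces the leading heterogeneity term of asynchronous SGD by a factor $\sqrt n$.

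## 1 Introduction

Asynchronous SGD applies each gradient when it arrives. If the workers hold different data, the order of arrivals affects the speed of convergence and decides whether the method converges at all. The same issue arises on a single machine, where the order is set by the data loader.

Islamov, Safaryan and Alistarh [1] placed both settings in one framework, AsGrad. Their upper bounds involve two quantities measured along the trajectory, the sequence correlation and the delay variance. The evidence for sharpness is that known upper bounds are recovered in special cases. Two questions remain. *What is the true rate of a given schedule? Which schedule is best?*

The second question contains an open problem. Mishchenko [8, §9.2.2] pointed out that no deterministic choice of permutations is known to match the guarantees of random reshuffling. Non-convex analyses let the adversary choose new local gradients in every short block of iterations, and every deterministic order looks bad against that adversary. A smooth objective is more constrained, because its local gradients change only when the iterate travels. Our results come from measuring the cost of this travel.

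### 1.1 Contributions

- **The rate of every schedule.** We define a discrepancy $D(\theta)$ and prove upper and lower bounds that match for each schedule separately (Theorems 1–3). The order, the delays and the relative stepsizes are arbitrary, and gradients need not be bounded.
- **Reshuffling without randomness.** An order built from a finite field attains the non-convex guarantee of random reshuffling at high accuracy, with up to $n$ jobs running in parallel. It also attains the strongly convex guarantee for small stepsizes (Propositions 2 and 5).
- **The best deterministic schedule.** Both terms of the new non-convex complexity are necessary, including the one with exponent $7/6$ (Proposition 3).
- **Detuned asynchronous SGD.** Workers with suitably distinct periods obtain the same $\sqrt n$ gain, with no randomness and no reordering at the server (Proposition 4).

## 2 Related Works

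### 2.1 Asynchronous SGD

Koloskova et al. [2] analyze heterogeneous data under uniformly random job assignment. Mishchenko et al. [3] allow arbitrary arrivals and obtain convergence up to the heterogeneity level. AsGrad [1] covers both cases and adds shuffled assignment. Mahran et al. [4] remove the bias of pure asynchronous SGD by taking stepsizes proportional to computation times, which they assume to divide one another. These results are upper bounds.

Malenia SGD [5] and Ringleader ASGD [6] aggregate gradients from all workers, so their rates have no heterogeneity term. We study the plain update that applies each gradient once. Our lower bounds concern that update and the output rule of Section 3.1, and they are not oracle lower bounds.

### 2.2 SGD with Arbitrary Data Ordering

Our reference guarantees for random reshuffling come from [7] and [1]. See [16] for recent progress in the convex case. Upper bounds for general orders appear in [9, 10, 11], and for general client participation in [12]. The closest is Koloskova et al. [9], on which [1] builds. It uses blocks of $\Theta(1/(L\gamma))$ steps. Our blocks adapt to the schedule and can be much longer.

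Lower bounds for shuffling, such as [15], treat particular schemes or the best permutations. We know of no earlier bound that is tight for each order. FlipFlop [13] improves the rate on quadratics. GraB [14] selects orders from observed gradients, whereas our order is fixed in advance.

We borrow several tools. Virtual iterates come from [17], and ours are a damped version of the restarted iterates of [9, 1]. The finite-field order uses the collision property of universal hashing [19]. Our partition of time resembles Otelbaev's partition in the spectral theory of Schrödinger operators.

## 3 Setup

We minimize
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,\quad n\ge2,$$
where worker $i$ computes stochastic gradients $g_i$ of $f_i$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal positive constants.

**Table 1.** Cost of reaching $\mathbb E\|\nabla f\|^2\le\varepsilon$, divided by $LF_0$, for $\sigma=0$ and $\varepsilon\ll\zeta^2\le LF_0$. The constants are defined in Section 4.1, and $G$ is a bound on the gradients.

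| Schedule | Earlier bound | This paper |
|---|---|---|
| Random reshuffling | $\sqrt n\zeta\varepsilon^{-3/2}+n\varepsilon^{-1}$ [7, 1] | |
| Shuffled asynchronous SGD | $nG\varepsilon^{-3/2}$ [1] | |
| Cyclic order | $n\zeta\varepsilon^{-3/2}$ [9] | $\Theta(n\zeta\varepsilon^{-3/2})$ |
| Best deterministic order | $n\zeta\varepsilon^{-3/2}$ [9] | $\Theta(\sqrt n\zeta\varepsilon^{-3/2}+n\zeta^{1/3}\varepsilon^{-7/6})$ |
| Asynchronous, unit speeds (wall-clock time) | $\zeta\varepsilon^{-3/2}$ [4] | $O(n^{-1/2}\zeta\varepsilon^{-3/2}+(\zeta\log n)^{1/3}\varepsilon^{-7/6})$ after detuning |

### 3.1 Algorithmic Framework

A **schedule** is a deterministic sequence $(i_t,\pi_t,a_t)_{t=0}^{T-1}$ with $i_t\in[n]$, $0\le\pi_t\le t$ and $a_t>0$. For a base stepsize $\gamma>0$, the method is
$$x_{t+1}=x_t-\gamma a_t\,g_{i_t}(x_{\pi_t}).\tag{1}$$
AsGrad is the case $a_t\equiv1$. Define the *clock* $\Lambda_t=\sum_{r<t}a_r$, and let $\Lambda=\Lambda_T$.

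Step $r$ involves the iterates $x_r$, $x_{r+1}$ and $x_{\pi_r}$, and we give each of them weight $a_r$:
$$\omega_t=\sum_{r=0}^{T-1}a_r\big(\mathbb 1[r=t]+\mathbb 1[r+1=t]+\mathbb 1[\pi_r=t]\big),\qquad 0\le t\le T.$$
The output is $\hat x=x_t$ with probability $\omega_t/(3\Lambda)$. If $a_t\equiv1$ and each new model is sent to at most one worker, then $1\le\omega_t\le3$ for $t\ge1$. On these iterates the rule agrees with the uniform output of [1] up to constants.

### 3.2 Special Cases

**Ordered SGD with $m$ jobs in flight.** Take $a_t=1$ and $\pi_t=\max\{0,t-m+1\}$. The server applies gradients in the order of assignment and holds back early arrivals. The case $m=1$ is sequential SGD. Pure asynchronous SGD with equal speeds gives the cyclic order with $m=n$.

**Finite-field order [NEW].** Let $N$ be the power of two with $n\le N<2n$. Identify $0,\dots,N-1$ with the field $\mathbb F_N$ through binary digits, and label the workers $0,\dots,n-1$. An epoch with multiplier $\lambda\ne0$ visits
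$$\lambda\cdot0,\ \lambda\cdot1,\ \dots,\ \lambda\cdot(N-1),$$
with products taken in $\mathbb F_N$ and unused labels skipped. Successive epochs cycle through the $N-1$ multipliers.

**Detuned asynchronous SGD [NEW].** Suppose worker $i$ needs $\rho_i$ seconds per gradient. Let $\rho_{\rm avg}$, $\rho_{\rm rms}$ and $\rho_{\max}$ be the mean, root mean square and maximum of these times. Put $\Pi=C\rho_{\max}n\log n$. By Chebyshev's estimate, each interval $[\Pi/(2\rho_i),\Pi/\rho_i]$ contains at least $n$ primes. Choose distinct primes $q_i$ from these intervals and set $p_i=\Pi/q_i\in[\rho_i,2\rho_i]$.

Worker $i$ delivers at times $p_i,2p_i,\dots$. Each gradient is applied at once, with ties broken in a fixed order, and the worker receives the new model. As in [4], the relative stepsize is proportional to the period: $a_t=p_{i_t}/n$. The first gradient of each worker receives $3/2$ times this weight.

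## 4 Convergence Theory

### 4.1 Theoretical assumptions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le F_0$.

**Assumption 2.** Each job uses a fresh independent sample, $\mathbb Eg_i(x)=\nabla f_i(x)$, and $\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 3.** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.

For a fixed schedule, let $\mathcal E(\gamma)$ be the supremum of $\mathbb E\|\nabla f(\hat x)\|^2$ over all such problems in all dimensions.

### 4.2 Notation

We measure delay and concurrency on the clock:
$$\tau_{\max}=\max_t(\Lambda_{t+1}-\Lambda_{\pi_t}),\qquad \tau_C=\max_t\sum_{r:\,\pi_r\le t\le r}a_r,\qquad\kappa=\sqrt{\tau_{\max}\tau_C}.$$
Then $a_t\le\tau_C\le\kappa\le\tau_{\max}$. Throughout, $0<\theta\le1/(20\kappa)$.

Let $P_{r,t}=\prod_{j=r}^{t-1}(1-\theta a_j)$. The moving average of a sequence $b$ is
$$(Mb)_t=\sum_{r<t}\theta a_rP_{r+1,t}\,b_r,\qquad\text{so that}\qquad(Mb)_{t+1}=(1-\theta a_t)(Mb)_t+\theta a_tb_t.$$

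**Definition 1 (imbalance).** Let $u_t=\mathbf e_{i_t}-\frac1n\mathbf 1\in\mathbb R^n$ and $z=Mu$. For an integer interval $I=[p,q]\subseteq[0,T]$, set
$$|I|=\Lambda_q-\Lambda_p,\qquad A(I)=\max_{s\in\{\pm1\}^n}\sum_{t\in I}\omega_t\langle s,z_t\rangle^2.$$

The vector $z_t$ records which workers were recently over-represented. A sign vector splits the workers into two groups. Thus $A(I)$ is the largest imbalance that a single split exposes over all of $I$.

**Definition 2 (discrepancy).** An interval $I$ is *light* if $\theta^2|I|A(I)\le1$. Define
$$D(\theta)=\frac1\Lambda\min_{\mathcal P}\sum_{I\in\mathcal P}A(I),$$
where $\mathcal P$ ranges over partitions of $[0,T]$ into light intervals.

Singletons are light, so such partitions exist. Informally, an objective can profit from changing its split about once per light interval.

**Definition 3 (noise factor).** $V(\theta)=\frac1\Lambda\sum_t\omega_t\sum_{r<t}(\theta a_rP_{r+1,t})^2$.

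Lemma A.1 gives $V(\theta)\le4\theta\bar a$, where $\bar a=\frac1\Lambda\sum_ta_t^2$. For unit weights, this produces the usual term $L\gamma\sigma^2$.

### 4.3 Analysis of an Arbitrary Schedule

**Theorem 1 (upper bound).** For every schedule and every $\gamma\le\gamma_{\max}:=1/(800L\kappa)$,
$$\mathcal E(\gamma)\lesssim\frac{F_0}{\gamma\Lambda}+\sigma^2V(\theta)+\zeta^2D(\theta),\qquad\text{where }\theta=40L\gamma.$$

Up to a constant, this is the stepsize range of [1, Theorem 1]. The discrepancy replaces both trajectory-dependent quantities of that theorem.

**Theorem 2 (lower bound).** For every schedule, every $\gamma>0$ and every $\theta\le1/(20\kappa)$,
$$\mathcal E(\gamma)\gtrsim\min\Big\{LF_0,\frac{F_0}{\gamma\Lambda}\Big\}\qquad\text{and}\qquad\mathcal E(\gamma)\gtrsim\min\Big\{LF_0,\ \frac{LF_0}{\theta\Lambda},\ \sigma^2V(\theta)+\zeta^2D(\theta)\Big\}.$$

Theorems 1 and 2 are proved in Appendices B and C. Together they give our main result.

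**Theorem 3 (the rate of every schedule).** For every schedule, all $L,F_0>0$ and all $\sigma,\zeta\ge0$,
$$\boxed{\ \inf_{\gamma\le\gamma_{\max}}\mathcal E(\gamma)\ \asymp\ \mathcal B:=\min\Big\{LF_0,\ \inf_{\theta\le1/(20\kappa)}\Big[\frac{LF_0}{\theta\Lambda}+\sigma^2V(\theta)+\zeta^2D(\theta)\Big]\Big\}.\ }$$
The infimum on the left may be taken over all $\gamma>0$ if $\mathcal B\ge40\kappa LF_0/\Lambda$, or if the schedule is sequential with unit weights.

*Proof.* As $\gamma\to0$, all iterates tend to $x_0$ in mean square, uniformly over the class, and $\|\nabla f(x_0)\|^2\le2LF_0$. This and Theorem 1 give the upper bound.

If $\mathcal B\ge40\kappa LF_0/\Lambda$, then $\theta=2LF_0/(\mathcal B\Lambda)$ is admissible. The definition of $\mathcal B$ forces $\sigma^2V(\theta)+\zeta^2D(\theta)\ge\mathcal B/2$. Theorem 2 then gives $\mathcal E(\gamma)\gtrsim\mathcal B$ for every $\gamma>0$.

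Otherwise, $\mathcal B\le F_0/(\gamma\Lambda)$ for all $\gamma\le\gamma_{\max}$, and the first bound of Theorem 2 applies. In the sequential case $\kappa=1$, and the weight of $x_0$ alone gives $\mathcal E(\gamma)\gtrsim LF_0/\Lambda\gtrsim\mathcal B$ for every $\gamma$. ∎

### 4.4 Convergence Guarantees in Special Cases

The following statements are proved in Appendix D. The first sharpens the $\zeta^2$ error floor of [1, 3].

**Proposition 1 (pure asynchronous SGD).** Fix a periodic order with unit weights, bounded delays and participation frequencies $\mathbf p\in\mathbb R^n$. As $T\to\infty$, both the lower and the upper limit of $\inf_\gamma\mathcal E(\gamma)$ are of order $\min\{LF_0,\ \zeta^2\|\mathbf p-\frac1n\mathbf 1\|_1^2\}$.

In Propositions 2–4, assume $\zeta^2\le LF_0$ and $\varepsilon\le c\zeta^2$.

**Proposition 2 (finite-field order).** With $m\le n$ jobs in flight and a suitable $\gamma$, the finite-field order satisfies $\mathcal E(\gamma)\le\varepsilon$ once
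$$T\ge CLF_0\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{\sqrt n\,\zeta}{\varepsilon^{3/2}}+\frac{n\,\zeta^{1/3}}{\varepsilon^{7/6}}\Big).$$
This remains true if Assumption 3 is weakened to $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

For $\varepsilon\le\zeta^2n^{-3/2}$, this is the guarantee of random reshuffling. For larger $\varepsilon$, it exceeds that guarantee by a factor of at most $O(n^{1/6})$. The next result shows that this remaining gap cannot be closed deterministically.

**Proposition 3 (optimality).** Take any schedule with $T\ge n$, scale its weights so that $\Lambda=T$, and suppose $\kappa\le n$. If $\mathcal E(\gamma)\le\varepsilon$ for some $\gamma>0$, then
$$T\gtrsim LF_0\Big(\frac{\sqrt n\,\zeta}{\varepsilon^{3/2}}+\frac{n\,\zeta^{1/3}}{\varepsilon^{7/6}}\Big).$$
For the cyclic order with $m\le n$ and $\sigma=0$, the complexity is $\Theta(LF_0n\zeta\varepsilon^{-3/2})$.

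**Proposition 4 (detuned asynchronous SGD).** With a suitable $\gamma$, the detuned method reaches $\mathcal E(\gamma)\le\varepsilon$ in wall-clock time
$$O\Big(LF_0\Big[\frac{\sigma^2\rho_{\rm avg}}{n\varepsilon^2}+\frac{\zeta\rho_{\rm rms}}{\sqrt n\,\varepsilon^{3/2}}+\frac{\rho_{\max}(\zeta\log n)^{1/3}}{\varepsilon^{7/6}}\Big]\Big).$$

The first term agrees with [4]. Under our assumptions, the $\varepsilon^{-3/2}$ term in [4] is at least $LF_0\zeta\rho_{\max}\varepsilon^{-3/2}$, which exceeds ours by a factor of at least $\sqrt n$. For identical workers without detuning, that larger term is necessary by Proposition 3. So when $\sigma=0$ and $\varepsilon$ is small, slowing identical workers down improves the worst-case time by a factor $\sqrt n$.

**Proposition 5 (strong convexity).** Let each $f_i$ be $L$-smooth and $\mu$-strongly convex. Let $x_*$ minimize $f$, and put $\zeta_*^2=\frac1n\sum_i\|\nabla f_i(x_*)\|^2$. For $\sigma=0$, $m=1$ and $\gamma\le1/L$, the finite-field order satisfies, at the end of every epoch,
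$$\|x_T-x_*\|^2\le(1-\gamma\mu)^T\|x_0-x_*\|^2+C\,\frac{\gamma^2Ln\zeta_*^2}{\mu}\,(1+\gamma\mu n^2).$$
For $\gamma\le1/(\mu n^2)$, this is the random reshuffling bound of [7] up to a constant.

## 5 Conclusion

One discrepancy of the schedule determines the worst-case cost of heterogeneity in tuned SGD. A good schedule prevents any fixed split of the workers from staying unbalanced for long. Field multiplication and distinct worker periods both achieve this.

Three questions remain open here. When the delay term $\kappa LF_0/\Lambda$ dominates, we do not determine what stepsizes above $\gamma_{\max}$ can achieve. For a random schedule drawn independently of the problem and the samples, Theorem 1 holds conditionally but need not be tight, because our hard instances depend on the realized schedule. Orders chosen from observed gradients are also outside the lower bound.

## Appendix A. Useful Lemmas

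For a sequence $v$, write
$$|v|_a^2=\sum_{t<T}a_t\|v_t\|^2,\qquad|v|_\omega^2=\sum_{t\le T}\omega_t\|v_t\|^2=\sum_{t<T}a_t\big(\|v_t\|^2+\|v_{t+1}\|^2+\|v_{\pi_t}\|^2\big).$$
For a sign vector $s$, let $\bar s_i=s_i-\frac1n\sum_js_j$. Then $\langle s,u_t\rangle=\bar s_{i_t}$ and $|\bar s_i|\le2$. Also $\langle\mathbf 1,z_t\rangle=0$ and $\|z_t\|_1\le2$.

The set function $A$ is monotone and subadditive. With $A_*=A([0,T])$, we therefore have
$$A_*\le\Lambda D(\theta)\le\sum_t\omega_t\|z_t\|_1^2.\tag{2}$$

**Lemma A.1.**

- (a) $\sum_{t\in I}\omega_t\le3(|I|+\kappa)$ for every interval $I$, and $\sum_{t\ge r}\omega_tP_{r,t}\le4/\theta$ for every $r$.
- (b) $|Mb|_\omega\le2|b|_a$ and $V(\theta)\le4\theta\bar a$.
- (c) If $y_0=0$ and $y_{t+1}-y_t=a_tb_t$, then $Mb=\theta(y-My)$.
- (d) If $w_{t+1}-w_t=a_t\delta_t$, then $\sum_ta_t\|w_t-w_{\pi_t}\|^2\le\kappa^2|\delta|_a^2$.

*Proof.* (a) Let $I=[p,q]$. Among the steps with $\pi_r\in I$, those with $r<q$ have total weight at most $|I|$, and the others have total weight at most $\tau_C$. The other two parts of $\omega$ also contribute at most $|I|+\kappa$ each. Since $P_{r,t}\le e^{-\theta(\Lambda_t-\Lambda_r)}$,
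$$\sum_{t\ge r}\omega_tP_{r,t}\le\int_0^\infty\theta e^{-\theta x}\,3(x+\kappa)\,dx\le\frac4\theta.$$

(b) The coefficients in $(Mb)_t$ sum to at most one, so $\|(Mb)_t\|^2\le\sum_{r<t}\theta a_rP_{r+1,t}\|b_r\|^2$. Both claims follow by exchanging sums and using (a).

(c) Both sides vanish at $t=0$ and satisfy the same recursion.

(d) By Cauchy–Schwarz, $\|w_t-w_{\pi_t}\|^2\le\tau_{\max}\sum_{r=\pi_t}^{t-1}a_r\|\delta_r\|^2$. For each $r$, the steps $t$ with $\pi_t\le r<t$ have total weight at most $\tau_C$. ∎

**Lemma A.2.** For all vectors $v_1,\dots,v_n$,
$$\sum_{t\in I}\omega_t\Big\|\sum_iz_{t,i}v_i\Big\|^2\le\frac\pi2A(I)\max_i\|v_i\|^2.$$

*Proof.* The little Grothendieck inequality [18] states that for a positive semidefinite matrix $Q$ and vectors with $\|v_i\|\le1$,
$$\sum_{i,j}Q_{ij}\langle v_i,v_j\rangle\le\frac\pi2\max_{s\in\{\pm1\}^n}s^\top Qs.$$
Apply it to $Q=\sum_{t\in I}\omega_tz_tz_t^\top$. ∎

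## Appendix B. Proof of Theorem 1

Define virtual iterates by $w_0=x_0$ and
$$w_{t+1}=w_t+a_t\delta_t,\qquad\delta_t=\gamma(q_t-p_t),\qquad p_t=\nabla f(w_t),\qquad q_t=40L(x_t-w_t).$$
Put $Q=|q|_\omega$, $Z=|q-p|_a$ and $S=\sqrt{2F_0/\gamma}$. Since $\theta=40L\gamma$,
$$L\kappa|\delta|_a\le L|\delta|_a/\theta=Z/40.\tag{3}$$

**Descent.** We have $L\gamma a_t\le1$ and $2\langle p_t,q_t-p_t\rangle=\|q_t\|^2-\|p_t\|^2-\|q_t-p_t\|^2$. Smoothness gives
$$f(w_{t+1})\le f(w_t)+\frac{\gamma a_t}2\big(\|q_t\|^2-\|p_t\|^2\big).$$
Summing over $t$,
$$|p|_a\le S+Q,\qquad Z\le S+2Q.\tag{4}$$

**Decomposition.** Let $H_t$ be the matrix with columns $\nabla f_i(w_t)-\nabla f(w_t)$. Define
$$\xi_t=g_{i_t}(x_{\pi_t})-\nabla f_{i_t}(x_{\pi_t}),\qquad b_t=\nabla f_{i_t}(x_{\pi_t})-\nabla f_{i_t}(w_t).$$
Subtracting the recursions for $x$ and $w$ gives $q_{t+1}=(1-\theta a_t)q_t-\theta a_t(g_{i_t}(x_{\pi_t})-p_t)$. Hence
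$$q=-M\xi-Mb-M(Hu).\tag{5}$$
We have $\|b_t\|\le L\|x_{\pi_t}-w_{\pi_t}\|+L\|w_{\pi_t}-w_t\|$. Lemma A.1(b,d) and (3) give
$$|Mb|_\omega\le2(Q+Z)/40.\tag{6}$$

**The ordering term.** Let $r_t=(H_{t+1}-H_t)z_{t+1}/(\theta a_t)$. The recursion for $z$ gives $Hz=M(Hu)+Mr$. For every vector $v$ whose coordinates sum to zero,
$$(H_{t+1}-H_t)v=\sum_iv_i\big(\nabla f_i(w_{t+1})-\nabla f_i(w_t)\big),\tag{7}$$
and each gradient difference has norm at most $La_t\|\delta_t\|$. Thus $\|r_t\|\le2L\|\delta_t\|/\theta$, and
$$|M(Hu)|_\omega\le|Hz|_\omega+4Z/40.\tag{8}$$

On a light interval $I=[m,m']$, write
$$H_tz_t=H_mz_t+\sum_{j=m}^{m'-1}\mathbb 1[j<t]\,(H_{j+1}-H_j)z_t.$$
Apply Minkowski's inequality, and then Lemma A.2 to each summand, using (7):
$$\begin{aligned}\Big(\sum_{t\in I}\omega_t\|H_tz_t\|^2\Big)^{1/2}&\le2\sqrt{A(I)}\Big(\zeta+L\sum_{j=m}^{m'-1}a_j\|\delta_j\|\Big)\\&\le2\zeta\sqrt{A(I)}+\frac{2L}\theta\Big(\sum_{j=m}^{m'-1}a_j\|\delta_j\|^2\Big)^{1/2}.\end{aligned}$$
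The last step uses Cauchy–Schwarz and $|I|A(I)\le\theta^{-2}$. Taking the $\ell_2$ norm over an optimal partition,
$$|Hz|_\omega\le2\zeta\sqrt{\Lambda D}+2Z/40.\tag{9}$$

**Conclusion.** Equations (5), (6), (8) and (9) give
$$Q\le|M\xi|_\omega+2\zeta\sqrt{\Lambda D}+(2Q+8Z)/40.$$
By (4), the last term is at most $Q/2+S/5$. Therefore $Q\le2|M\xi|_\omega+4\zeta\sqrt{\Lambda D}+S$.

Smoothness, Lemma A.1(d) and $a_t\le\kappa$ give $|p|_\omega\le\sqrt3(|p|_a+L\kappa|\delta|_a)$. Hence
$$|\nabla f(x)|_\omega\le|p|_\omega+Q/40\le2(S+Q).$$
All these inequalities hold on every sample path. The $\xi_t$ are martingale differences, so $\mathbb E|M\xi|_\omega^2\le\sigma^2\Lambda V$. Square, take expectations and divide by $3\Lambda$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Key Lemmas

We first work at unit scale, with a base stepsize $\eta\ge\theta$.

**Lemma C.1.** Suppose $y_0=0$ and $y_{t+1}=y_t-\eta a_t(b_t+r_t)$, where $|r_t|\le3|y_{\pi_t}|$. Then $|Mb|_\omega\le9|y|_\omega$.

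*Proof.* By Lemma A.1(c), $Mb=-(\theta/\eta)(y-My)-Mr$. Apply Lemma A.1(b). ∎

Partition $[0,T]$ greedily from the left into maximal light intervals $I_1,\dots,I_k$, with left endpoints $m_j$. For $j<k$, put
$$I_j^+=[m_j,m_{j+1}],\qquad\ell_j=|I_j^+|,\qquad\nu_j=\frac1{\theta^2\ell_j}.$$
Maximality gives $A(I_j^+)>\nu_j$. Also $A(I_j^+)\le12(\ell_j+\kappa)$ by Lemma A.1(a). Together these force $\theta\ell_j>1/4$, and hence $\ell_j\ge5\kappa$. It follows that $|I_j|\ge\ell_j/2$ and $A(I_j)\le2\nu_j$. Thus
$$\Lambda D\le A_*+2\sum_{j<k}\nu_j.\tag{10}$$
Set $W_j=100\ell_j$. The *window* of $j$ is the clock interval $[\Lambda_{m_j}-5W_j,\Lambda_{m_j}+5W_j]$.

**Lemma C.2.** There is a set $\mathcal J$ of indices whose windows are disjoint and contained in $[0,\infty)$, such that $\Lambda D\lesssim A_*+\sum_{j\in\mathcal J}\nu_j$.

*Proof.* Fix $x\in\mathbb R$ and $\ell>0$. Consider the indices with $\ell_j\ge\ell$ and $|\Lambda_{m_j}-x|\le10W_j$. Among them, those with $2^h\ell\le\ell_j<2^{h+1}\ell$ have points $\Lambda_{m_j}$ that are at least $2^h\ell$ apart and within $2000\cdot2^h\ell$ of $x$. There are at most $4001$ such indices for each $h\ge0$. So the values $\nu_j$ of all the considered indices sum to at most $C/(\theta^2\ell)$.

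First discard the indices with $\Lambda_{m_j}<5W_j$. Apply the estimate with $x=0$ and $\ell$ equal to their smallest length. Their total is at most $C\max_j\nu_j\le CA_*$.

Next, repeatedly select a remaining index $j$ of smallest length, and remove all indices whose windows meet its window. By the estimate with $x=\Lambda_{m_j}$ and $\ell=\ell_j$, each round removes a total of at most $C\nu_j$. Now use (10). ∎

For each $j\in\mathcal J$ we build a two-dimensional problem. One coordinate is a timer. It switches on the worst split for $I_j^+$ at the right moment and later switches it off. The other coordinate responds to the imbalance.

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that vanishes outside $(2,8)$ and equals $1$ on $[3,7]$. Define $U$ by $U(0)=0$ and $U'(\chi)=\max\{0,\min\{\chi,1,11-\chi\}\}$, so that $0\le U\le10$. Put
$$R^2=240\|\varphi'\|_\infty\,\eta/\theta\ \ge1.$$
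Let $s$ attain $A(I_j^+)$, and drop the index $j$ from $W_j$ and $\nu_j$. For an amplitude $\lambda\in[0,1]$, give worker $i$ the function
$$(v,y)\mapsto\frac{y^2}2-\frac{R^2}{\eta W}U(v/R)+\lambda\bar s_i\,\varphi(v/R)\sin y.$$
With $\chi=v/R$, method (1) becomes
$$\begin{aligned}\chi_{t+1}&=\chi_t+\frac{a_t}WU'(\chi_{\pi_t})-\frac{\eta a_t\lambda\bar s_{i_t}}{R^2}\varphi'(\chi_{\pi_t})\sin y_{\pi_t},\\y_{t+1}&=y_t-\eta a_t\big(y_{\pi_t}+\lambda\bar s_{i_t}\varphi(\chi_{\pi_t})\cos y_{\pi_t}\big).\end{aligned}\tag{11}$$

Let $\vartheta_t=(\Lambda_t-\Lambda_{m_j})/W$. Let $t_0$ be the last index with $\vartheta_t\le-5$. Let $t_1$ be the first index with $\vartheta_t\ge3$, or $T$ if there is none.

Set $y_0=0$. While $0<\chi\le1$, the timer follows the increasing linear recursion $\chi_{t+1}=\chi_t+a_t\chi_{\pi_t}/W$. We can therefore choose $\chi_0\in(0,1]$, independently of $\lambda$, so that $\chi_{t_0}=1$.

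**Lemma C.3.** Suppose $|y|_\omega^2\le\nu$. Then $|\chi_t-6-\vartheta_t|\le1/2$ for $t_0\le t\le t_1$, and $\chi_t>8$ for $t>t_1$. In particular, $\varphi(\chi_t)\neq0$ only if $\Lambda_t$ lies in the window of $j$.

*Proof.* Call the last term in the timer recursion the coupling term. The steps with $\pi_t\in[t_0,t_1]$ have total weight at most $8W+3\kappa\le9W$. By Cauchy–Schwarz, the absolute values of their coupling terms sum to at most
$$\frac{2\eta\|\varphi'\|_\infty}{R^2}\sqrt{9W\nu}=\frac14.\tag{12}$$
Steps with $\pi_t<t_0$ have no coupling term.

Let $t_0\le t\le t_1$. Since $U'\le1$, we have $\chi_t\le1+\vartheta_t-\vartheta_{t_0}+1/4<10$. Also $\chi_t\ge1$, because $U'\ge0$ and the coupling terms vanish until the timer first exceeds $2$.

So $U'(\chi_{\pi_r})=1$ for every step $r\in[t_0,t_1)$, except possibly those with $\pi_r<t_0$. The exceptions have total weight at most $\kappa$. Since $|\vartheta_{t_0}+5|\le\kappa/W$ and $\kappa/W\le1/500$, the first claim follows.

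If $t_1<T$, then $\chi_{t_1}\ge8.5$. By induction on $t>t_1$, every nonzero coupling term is already counted in (12). Hence $\chi_t\ge8.25$. ∎

**Lemma C.4.** For some $\lambda\in(0,1]$, we have $|y|_\omega^2=\nu/324$.

*Proof.* At $\lambda=0$ we have $y\equiv0$, and the trajectory is continuous in $\lambda$. It therefore suffices to prove $|y|_\omega^2\ge\nu/324$ at $\lambda=1$. We may assume $|y|_\omega^2\le\nu$, so that Lemma C.3 applies.

Put $b_t=\bar s_{i_t}\varphi(\chi_{\pi_t})$. Since $|\cos y-1|\le|y|$, Lemma C.1 applies to (11) and gives $|Mb|_\omega\le9|y|_\omega$.

Let $d_t=\bar s_{i_t}-b_t$ for $t<m_{j+1}$, and $d_t=0$ afterwards. On $I_j^+$ we have $Mb=\langle s,z\rangle-Md$. By Lemma C.3, $d_t\ne0$ only if $\vartheta_{\pi_t}<-2$. Let $p$ be the first index with $\vartheta_p\ge-1$. Split $d=d'+d''$ according to whether $t<p$ or $t\ge p$.

For $t\ge p$ we have $|(Md')_t|\le2P_{p,t}$. Also $P_{p,m_j}\le e^{-\theta W/2}$. By Lemma A.1(a),
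$$\sum_{t\in I_j^+}\omega_t(Md')_t^2\le\frac{16e^{-\theta W}}\theta\le\frac{16}{\theta^2W}=\frac{16\nu}{100}.$$

Every step with $d''_t\ne0$ satisfies $\pi_t\le p\le t$, so these steps have total weight at most $\tau_C$. Such a step exists only if $\tau_{\max}>W$, and then $\tau_C\le\kappa^2/W$. By Lemma A.1(b),
$$|Md''|_\omega^2\le16\kappa^2/W\le\nu/100.$$

Consequently $|Mb|_\omega\ge\sqrt{A(I_j^+)}-\sqrt\nu/2\ge\sqrt\nu/2$, and $|y|_\omega\ge\sqrt\nu/18$. ∎

**Lemma C.5.** There is a universal constant $C_0$ for which the following holds. For every $\eta\ge\theta$, there are a noiseless problem and a number $Y\gtrsim\Lambda D(\theta)$ such that the smoothness and heterogeneity constants are at most $C_0$, and
$$|\nabla f(x)|_\omega^2\ge Y,\qquad f(x_0)-\inf f\le C_0\theta Y.$$

*Proof.* Suppose first that $A_*\ge\sum_{\mathcal J}\nu_j$. Let $s$ attain $A_*$, and take $f_i(y)=y^2/2+\bar s_iy$ with $y_0=0$. The initial gap is zero, and Lemma C.1 allows $Y=A_*/81$. Lemma C.2 gives $Y\gtrsim\Lambda D$.

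Otherwise, combine the two-dimensional problems, using the amplitudes $\lambda_j$ of Lemma C.4. Fix a smooth function $\Gamma$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Write $\varphi_j=\varphi(v_j/R)$ and $\Phi=\sum_{\mathcal J}\varphi_j$. Set
$$f=\sum_{j\in\mathcal J}\Big(\frac{y_j^2}2-\frac{R^2}{\eta W_j}U(v_j/R)\Big),\qquad h_i=\sum_{j\in\mathcal J}\lambda_j\bar s^{(j)}_i\varphi_j\sin y_j,\qquad f_i=f+\Gamma(\Phi)h_i.$$
The $f_i$ average to $f$. The function $f$ is $1$-smooth because $\eta W_j\ge1$.

Since $\varphi\ge0$ and $\varphi''$ is bounded, we have $(\varphi')^2\le C\varphi$. On the set $\{\Phi\le2\}$, the values and gradients of $\Phi$ and $h_i$ are therefore bounded by a universal constant. Their Hessians are block diagonal with bounded blocks. So $\Gamma(\Phi)h_i$ has a universally bounded gradient and Hessian everywhere.

Now run the two-dimensional problems separately. Their windows are disjoint, so Lemma C.3 gives $\Phi\le1$ at every iterate. At such points $\Gamma(\Phi)=1$ and $\Gamma'(\Phi)=0$. By induction, the separate trajectories together form the trajectory of the combined problem. Therefore
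$$|\nabla f(x)|_\omega^2\ge Y:=\frac1{324}\sum_{\mathcal J}\nu_j\gtrsim\Lambda D,\qquad f(x_0)-\inf f\le\sum_{\mathcal J}\frac{10R^2}{\eta W_j}\lesssim\theta Y.\qquad∎$$

### C.2 Proof of the Theorem

**First bound.** Let $G^2=\min\{LF_0,F_0/(2\gamma\Lambda)\}$ and $x_0=0$. Give all workers the same univariate function. Its slope is $-G$ up to the point $\gamma G\Lambda$, then increases at rate $L$ until it reaches zero, and stays zero afterwards. The initial gap is $\gamma G^2\Lambda+G^2/(2L)\le F_0$. Every iterate has squared gradient $G^2$.

**Second bound.** Put $L_0=L/C_0$ and $\eta=\gamma L_0$. If $\eta<\theta$, the claim follows from the first bound. Assume $\eta\ge\theta$.

For the noise term, take $f_i(x)=L_0x^2/2$ and $x_0=0$, with independent noise $\xi_t=\pm\sigma$. Apply Lemma C.1 to $y=L_0x$. This gives
$$\mathbb E|\nabla f(x)|_\omega^2\ge\mathbb E|M\xi|_\omega^2/81=\sigma^2\Lambda V/81.$$

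For the heterogeneity term, rescale the problem of Lemma C.5 as
$$x\mapsto\frac{\zeta_0^2}{L_0}f_i\Big(\frac{L_0x}{\zeta_0}\Big),\qquad\zeta_0^2=\min\Big\{\frac{\zeta^2}{C_0^2},\ \frac{L_0F_0}{C_0\theta Y}\Big\},$$
and rescale the initial point accordingly. (If $\zeta=0$, this step is not needed.) The new problem satisfies Assumptions 1–3. Its trajectory with stepsize $\gamma$ is the rescaled trajectory with stepsize $\eta$. Hence
$$\mathcal E(\gamma)\ge\frac{\zeta_0^2Y}{3\Lambda}\gtrsim\min\Big\{\zeta^2D(\theta),\ \frac{LF_0}{\theta\Lambda}\Big\}.$$
Taking the worse of the two problems finishes the proof. ∎

## Appendix D. Proofs for the Special Cases

### D.1 Key Lemmas

For a sign vector $s$, let $X_t=\sum_{r<t}a_r\bar s_{i_r}$. By Lemma A.1(c), $\langle s,z\rangle=\theta(X-MX)$.

**Lemma D.1.** Suppose $\sum_{t\in I}\omega_tX_t^2\le\alpha|I|+\beta$ for all $s$ and $I$, where $\beta\ge\alpha\kappa>0$. Then
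$$D(\theta)\lesssim\theta^2\alpha+\theta^6\beta^2+\theta^2\beta/\Lambda.\tag{13}$$
If also $\varepsilon\le\zeta^2\le LF_0$, then a suitable $\gamma$ gives $\mathcal E(\gamma)\le\varepsilon$ once $\Lambda\ge CLF_0K/\varepsilon$, where
$$K=\kappa+\frac{\sigma^2\bar a}\varepsilon+\zeta\sqrt{\frac\alpha\varepsilon}+\beta^{1/3}\Big(\frac{\zeta^2}\varepsilon\Big)^{1/6}.$$

*Proof.* Let $m=\min I$. We bound $\sum_{t\in I}\omega_t(MX)_t^2$ using $(MX)_t^2\le\sum_{r<t}\theta a_rP_{r+1,t}X_r^2$. By Lemma A.1(a) and $a_r\le\omega_r$, the indices $r\in I$ contribute at most $4(\alpha|I|+\beta)$. For the earlier indices,
$$\sum_{r<m}a_rP_{r+1,m}X_r^2\le\int_0^\infty\theta e^{-\theta x}\big(\alpha(x+\kappa)+\beta\big)dx\le\frac\alpha\theta+2\beta.$$
Their contribution is thus at most $(\alpha+2\theta\beta)\min\{4/\theta,\,3(|I|+\kappa)\}$. Altogether, $A(I)\lesssim\theta^2(\alpha|I|+\beta)$.

It follows that every interval of length at most
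$$W=c\min\Big\{\frac1{\theta^2\sqrt\alpha},\ \frac1{\theta^4\beta}\Big\}$$
is light. Cutting the clock into cells of length $W$ gives $D\lesssim\theta^2(\alpha+\beta/W+\beta/\Lambda)$. This proves (13), because $2\theta^4\sqrt\alpha\beta\le\theta^2\alpha+\theta^6\beta^2$.

Finally, apply Theorem 1 with $\theta=c/K$. Here $\theta^3\beta\le1$, so $\zeta^2\theta^2\beta/\Lambda\le LF_0/(\theta\Lambda)$. Each term of the bound is then at most a small multiple of $\varepsilon$. ∎

**Lemma D.2.** Let $h=\lfloor n/2\rfloor$ and $\theta\le1/(20n)$. Suppose $J=[p,q]$ satisfies $h/4\le|J|\le2n$, and steps $p,\dots,q-1$ use only workers from a set $B$ with $|B|\le h$. Then, for $s=2\cdot\mathbf 1_B-\mathbf 1$,
$$\sum_{t\in J}\omega_t\langle s,z_t\rangle^2\gtrsim\theta^2n^3.$$

*Proof.* Let $y_t=\langle\mathbf 1_B,z_t\rangle=\langle s,z_t\rangle/2$ and $b=1-|B|/n\ge1/2$. On $J$ we have $b-y_t=P_{p,t}(b-y_p)$ and $P_{p,t}\ge1/2$.

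If $y_p\ge1/4$, then $y_t\ge1/4$ throughout $J$, which suffices. Otherwise $y_{t+1}-y_t\ge\theta a_t/8$. The linear interpolation $\tilde y$ along the clock then has slope at least $\theta/8$. Hence
$$\sum_{t\in J}\omega_ty_t^2\ge\sum_{t=p}^{q-1}a_t(y_t^2+y_{t+1}^2)\ge\int_{\Lambda_p}^{\Lambda_q}\tilde y^2\gtrsim\theta^2|J|^3.\qquad∎$$

### D.2 Pure Asynchronous SGD (Proposition 1)

Let $\bar u=\mathbf p-\frac1n\mathbf 1$. The partial sums of $u_t-\bar u$ are bounded. Lemma A.1(c) therefore gives
$$z_t=\big(1-(1-\theta)^t\big)\bar u+O(\theta)$$
in $\ell_1$, with a constant that depends only on the period.

For the upper bound, use Theorem 3 with $\theta=T^{-1/2}$ and the right side of (2). For the lower bound, use Theorem 2 with $\theta=1/T$ and the left side of (2), taking $s$ to be the sign pattern of $\bar u$. ∎

### D.3 The Finite-Field Order (Propositions 2 and 5)

Let $v\in\mathbb R^n$ have zero sum, and extend it by zero to $\mathbb F_N$. The aligned blocks of $2^l$ consecutive integers are the cosets of the additive subgroup $E_l=\{0,\dots,2^l-1\}$. For $i\ne i'$, exactly $2^l-1$ multipliers satisfy $\lambda^{-1}(i-i')\in E_l$. Summing over the cosets $B$ of $E_l$, we get
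$$\sum_{\lambda\ne0}\sum_B\Big(\sum_{r\in B}v_{\lambda r}\Big)^2=(N-1)\|v\|^2+(2^l-1)\sum_{i\ne i'}v_iv_{i'}=(N-2^l)\|v\|^2.$$

The binary expansion of $j$ splits the prefix $\{0,\dots,j-1\}$ into at most one aligned block of each size. A given block of size $2^l$ is used by at most $2^l$ values of $j$. By Minkowski's inequality,
$$\sum_{\lambda\ne0}\sum_{j<N}\Big(\sum_{r<j}v_{\lambda r}\Big)^2\le\Big(\sum_{2^l<N}\sqrt{2^lN}\Big)^2\|v\|^2\le24n^2\|v\|^2.\tag{14}$$
Partial sums vanish at the end of each epoch, so they are periodic with period $n(N-1)\ge n^2/2$. Inequality (14) bounds the sum of their squares over one period.

**Proof of Proposition 2.** Take $v=\bar s$, so that $\|v\|^2\le n$. We have $X_0=0$, $\omega_t\le3$ for $t\ge1$, and $\kappa\le n$. So Lemma D.1 applies with $\alpha\asymp n$, $\beta\asymp n^3$ and $\bar a=1$. This gives the stated complexity.

For the weaker assumption, let $s$ range over the ball $\|s\|^2\le n$ in Definition 1. Inequality (14) and the proof of (13) are unchanged. Summing over coordinates proves Lemma A.2 with $\frac1n\sum_i\|v_i\|^2$ in place of $\frac\pi2\max_i\|v_i\|^2$. The proof of Theorem 1 uses Assumption 3 only through that lemma. ∎

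**Proof of Proposition 5.** We follow the comparison argument of [7]. Let $\mathbf X_t=\sum_{r<t}\nabla f_{i_r}(x_*)$ and $x_t^*=x_*-\gamma\mathbf X_t$. Let $\mathsf B(x,y)$ be the Bregman divergence of $f_{i_t}$, and put $\Delta_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_*)$. Then
$$\begin{aligned}\langle\Delta_t,x_t-x_t^*\rangle&=\mathsf B(x_t^*,x_t)+\mathsf B(x_t,x_*)-\mathsf B(x_t^*,x_*)\\&\ge\frac\mu2\|x_t-x_t^*\|^2+\frac{\|\Delta_t\|^2}{2L}-\frac{L\gamma^2}2\|\mathbf X_t\|^2.\end{aligned}$$
Since $x_{t+1}-x^*_{t+1}=x_t-x_t^*-\gamma\Delta_t$ and $\gamma\le1/L$,
$$\|x_{t+1}-x_{t+1}^*\|^2\le(1-\gamma\mu)\|x_t-x_t^*\|^2+\gamma^3L\|\mathbf X_t\|^2.$$
Apply (14) to each coordinate. The sum of $\|\mathbf X_t\|^2$ over a period is then at most $24n^3\zeta_*^2$. Unrolling the recursion, the accumulated error is at most
$$\frac{24\gamma^3Ln^3\zeta_*^2}{1-e^{-\gamma\mu n^2/2}}\le24\gamma^3Ln^3\zeta_*^2\Big(1+\frac2{\gamma\mu n^2}\Big).$$
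At the end of an epoch, $x_T^*=x_*$. ∎

### D.4 Optimality (Proposition 3)

Let $\theta\le1/(20n)$ and $h=\lfloor n/2\rfloor$. Split the steps into consecutive groups of $h$, the last of which may be shorter. Within each group, greedily cut off pieces of clock length between $h/4$ and $h/4+n$. The leftovers have total length at most $(T/h+1)h/4\le T/2$. So there are $\gtrsim T/n$ pieces, and Lemma D.2 applies to each.

We have $\langle s,z_t\rangle^2\le n\|z_t\|^2$, so each piece satisfies $\sum\omega_t\|z_t\|^2\gtrsim\theta^2n^2$. Each index lies in at most two pieces. Averaging over uniformly random signs gives
$$TD\ge A_*\ge\sum_t\omega_t\|z_t\|^2\gtrsim\theta^2nT.$$

A light interval that contains a whole piece has length $\lesssim1/(\theta^4n^3)$. An interval meets at most two pieces that it does not contain. So every light interval meets $\lesssim(\theta n)^{-4}$ pieces. By subadditivity, every light partition $\mathcal P$ satisfies
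$$\frac Tn\,\theta^2n^3\lesssim\sum_{\text{pieces }J}A(J)\lesssim(\theta n)^{-4}\sum_{I\in\mathcal P}A(I).$$
Together, the two estimates give
$$D(\theta)\gtrsim\theta^2n+(\theta n)^6.$$

Now choose
$$\theta=C\min\Big\{\frac1\zeta\sqrt{\frac\varepsilon n},\ \frac1n\Big(\frac\varepsilon{\zeta^2}\Big)^{1/6}\Big\}.$$
This is at most $1/(20n)$ because $\varepsilon\le c\zeta^2$. Both $\zeta^2D(\theta)$ and $LF_0$ exceed a large multiple of $\varepsilon$. By Theorem 2, $\mathcal E(\gamma)\le\varepsilon$ forces $T\gtrsim LF_0/(\theta\varepsilon)$, which is the claim.

For the cyclic order, Lemma D.2 applies to the first $h$ steps of every epoch with the same $s$. Hence $D\ge A_*/T\gtrsim\theta^2n^2$. Taking $\theta=C\sqrt\varepsilon/(n\zeta)$ gives the lower bound. Since $|X_t|\le2n$, Lemma D.1 with $\alpha\asymp n^2$ and $\beta\asymp n^3$ gives the upper bound. ∎

### D.5 Detuned Asynchronous SGD (Proposition 4)

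In this proof $u$ denotes wall-clock time. Let $\psi(u)=u-\lfloor u\rfloor-\frac12$. By time $u$, worker $i$ has delivered total weight $(u-e_i(u))/n$, where
$$e_i(u)=p_i\psi(u/p_i)+\tfrac{p_i}2\,\mathbb 1[u<p_i].$$

The Fourier series of $\psi$ is $-\sum_{k\ge1}\sin(2\pi ku)/(\pi k)$. Since the $q_i$ are distinct primes, the mean of $\psi(u/p_i)\psi(u/p_j)$ over the common period $\Pi$ is $1/12$ for $i=j$ and $1/(12q_iq_j)$ otherwise. This is Franel's classical identity. Also $(\sum_ip_i/q_i)^2\le\sum_ip_i^2$, because $\sum_iq_i^{-2}\le1$. Therefore, for $|v_i|\le2$ and every real interval $J\subset[0,\infty)$,
$$\int_J\Big(\frac1n\sum_iv_ie_i(u)\Big)^2du\lesssim(|J|+\Pi)\frac{\rho_{\rm rms}^2}n+\rho_{\max}^3\lesssim|J|\frac{\rho_{\rm rms}^2}n+\rho_{\max}^3\log n.\tag{15}$$

Extend the schedule indefinitely, and let $\tilde X$ interpolate $X_t$ linearly along the clock. This function is $2$-Lipschitz. At wall-clock time $u$, the clock reads $u-\frac1n\sum_ie_i(u)$, and $X$ equals $-\frac1n\sum_i\bar s_ie_i(u)$. Hence
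$$|\tilde X(u)|\le\Big|\frac1n\sum_i\bar s_ie_i(u)\Big|+2\Big|\frac1n\sum_ie_i(u)\Big|.$$
So $\int_J\tilde X^2$ also satisfies the bound (15).

For $t\ge1$, the job started at $x_t$ belongs to worker $i_{t-1}$, so $\omega_t\le a_t+2a_{t-1}$. Moreover, $X_0=0$ and
$$a_t(X_t^2+X_{t+1}^2)\le6\int_{\Lambda_t}^{\Lambda_{t+1}}\tilde X^2.$$
The total weight delivered during any one job is $O(\rho_{\max})$, so $\kappa\lesssim\rho_{\max}$. Thus the hypothesis of Lemma D.1 holds with
$$\alpha\asymp\rho_{\rm rms}^2/n,\qquad\beta\asymp\rho_{\max}^3\log n.$$
Finally, a run of duration $u\ge4\rho_{\max}$ has $\Lambda\ge u/2$ and $\sum_ta_t^2\lesssim u\rho_{\rm avg}/n$. Hence $\bar a\lesssim\rho_{\rm avg}/n$. Substituting these values in Lemma D.1 proves the proposition. ∎
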